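# The sample size required by the Wishart kernel two-sample test in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the sample size required by the permutation test of Ouimet (2026a), which compares two Wishart kernel density estimators. The populations are $d\times d$ Wishart laws with $\nu\ge 4(d+1)$ degrees of freedom and scale matrices of equal determinant, a class that contains every change of orientation. The two samples have comparable sizes, with total $n$. If $\log n\le d^3/(16\nu)$, no bandwidth chosen from the pooled sample gives nontrivial power against alternatives whose Kullback–Leibler divergence is polynomially small in $n$. If the sample sizes differ and $\log n\le(1/9-\varepsilon)d^3/\nu$, the power tends to the level against every alternative in the class, even when one observation identifies its population. The constant $1/9$ becomes $1/4$ when the limiting sample proportions differ. When $\nu/d\to\infty$ and $\nu=o(d^3/\log d)$, all three constants are sharp and we obtain the exact exponent of the detection boundary. Lower bounds with unspecified constants are also proved for all congruence-equivariant kernels (unequal sample sizes) and for determinant-weighted statistics (equal sample sizes).

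## 1. Introduction

Samples of covariance matrices are compared in finance, in brain imaging and in signal processing. Each observation is a $d\times d$ matrix computed from some number $\nu$ of underlying vectors, and $d$ is often large. Two-sample tests for such data have been built from Laplace transforms (Lukić, 2024), from Hankel transforms (Lukić and Milošević, 2024), and from kernel density estimators (KDEs).

The last approach is due to Ouimet (2026a). Following Anderson et al. (1994), his statistic is an integrated squared difference, formed with the Wishart KDE of Belzile et al. (2025). It has a closed form and, unlike the orthogonally invariant Hankel test, it responds to changes of orientation. Ouimet derives its null limits for fixed $d$ and discusses its consistency. He leaves open its local power, and whether bandwidth selectors designed for testing would do better than cross-validation.

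Euclidean theory suggests that a suitable bandwidth would make the test efficient. Permutation kernel tests attain minimax rates in fixed dimension (Kim et al., 2022). In high dimension, a sufficiently wide Gaussian kernel detects mean differences as well as tests designed for that purpose (Ramdas et al., 2015; see also Yan and Zhang, 2023). Unequal sample sizes are treated for unbiased statistics by Wei et al. (2025). The lower bounds for asymmetric kernels in Bertin and Klutchnikoff (2011) and Ouimet (2026b) concern estimation in fixed dimension.

We show that the Wishart test meets an obstruction that no bandwidth removes. For two Wishart populations with $\nu\ge4(d+1)$ and scale matrices of equal determinant, we identify an explicit effective sample size $N\le n$. No bandwidth selected from the pooled data detects divergences polynomially smaller than $\min(1,1/N)$. One deterministic bandwidth attains the order $1/N$ up to a factor $\nu d$ when $N\to\infty$. The quantity $N$ does not exceed one until $n$ is exponentially large in $d^3/\nu$. It is also very sensitive to the design: adding one observation to one of two equal samples can reduce the limiting power from one to the level.

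The mechanism is the condensation of sums of exponentials, known from the random energy model (Derrida, 1981; Ben Arous et al., 2005). The closest earlier work is by Biroli and Mézard (2024), who find this transition for a Euclidean KDE evaluated at a point; see also Zavatone-Veth and Pehlevan (2024). In the setting of Biroli and Mézard, a large bandwidth restores classical behavior. Here the kernel retains a factor $|X+Y|^{-(d+1)/2}$ at every bandwidth. We also have to treat dependent pairs, data-driven bandwidths and the power of a permutation test. Our truncation of likelihood ratios follows Chatterjee and Diaconis (2018), and our coupling of labels extends that of Hájek (1960).

Section 2 defines the model and the effective sample size. Section 3 states the results, Section 4 applies them to a rotation, and Section 5 lists what remains open. The proofs are in Appendix A and rely on the lemmas of Appendix B.

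## 2. Definitions and notation

Let $\mathcal S_{++}^d$ be the cone of positive definite matrices. Write $|\cdot|$ for the determinant and $K_{\nu,\Sigma}$ for the density of the $\mathrm{Wishart}_d(\nu,\Sigma)$ law. We observe independent samples of sizes $n_1$ and $n_2$ from $f_1=K_{\nu,\Sigma_1}$ and $f_2=K_{\nu,\Sigma_2}$. **All results assume** that

$$
n=n_1+n_2\to\infty,\qquad n_1/n\to\varrho\in(0,1),\qquad d\ge2,\qquad \nu\ge4(d+1),\qquad |\Sigma_1|=|\Sigma_2|. \tag{1}
$$

The parameters $d,\nu,\Sigma_1,\Sigma_2$ may depend on $n$. These densities satisfy the integrability conditions of Ouimet (2026a), which hold for $\nu>3d+1$. Put

$$
a=\frac{d+1}2,\quad u=\frac{d^3}{\nu},\quad \ell=\log n,\quad m=|n_1-n_2|,\quad H=\log\big(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}\big),\quad \delta=\nu\|H\|_F^2 .
$$

When $\delta\le1$, it has the order of the Kullback–Leibler divergence between $f_1$ and $f_2$.

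For a bandwidth $b>0$, the Wishart KDE $\hat f_k(S)$ is the average of $K_{1/b+d+1,\,bS}(X)$ over the observations $X$ of sample $k$. The statistic is

$$
T_b=\frac{n_1n_2}{n}\int_{\mathcal S_{++}^d}\{\hat f_1(S)-\hat f_2(S)\}^2\,\mathrm dS. \tag{2}
$$

Let $\mathrm{pv}(b)$ be its full permutation $p$-value. The test rejects when $\mathrm{pv}(b)\le\alpha$, where $\alpha\in(0,1)$ is fixed. A *pooled bandwidth* $\hat b$ is any positive, measurable, symmetric function of the $n$ observations. It may depend on the true parameters. Both cross-validation rules used by Ouimet (2026a) are of this kind.

Set $t=1/(2b)$. By Ouimet (2026a, Proposition 1), the $L^2$ inner product of the kernels attached to $X$ and $Y$ is a constant multiple of

$$
\kappa_t(X,Y)=e^{a\xi+t\eta},\qquad \xi=-\log\Big|\frac{X+Y}2\Big|,\qquad \eta=\log\frac{|X||Y|}{|(X+Y)/2|^2}\le0 .
$$

Let $Z=(Z_1,\dots,Z_n)$ be the pooled sample in uniformly random order. A labeling is a vector $w$ with $w_i=n_2/n$ on the first sample and $w_i=-n_1/n$ on the second. Since $w_i^2=(n_2-n_1)w_i/n+n_1n_2/n^2$, the number $\mathrm{pv}(b)$ is also the permutation $p$-value of

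$$
F(w)=\sum_{i\ne j}\kappa_t(Z_i,Z_j)\,w_iw_j+\frac{n_2-n_1}{n}\sum_i|Z_i|^{-a}w_i. \tag{3}
$$

From now on, $X$ and $Y$ denote independent $\mathrm{Wishart}_d(\nu,\mathrm{Id})$ matrices, and $\|V\|_p=(\mathsf E|V|^p)^{1/p}$ for a real random variable $V$. For $0<p\le2$, let

$$
M_p=\|e^{a\xi}\|_p=\Big\{\frac{\Gamma_d(\nu-pa)}{\Gamma_d(\nu)}\Big\}^{1/p},\qquad
D_p=\big\||X|^{-a}\big\|_p=2^{-ad}\Big\{\frac{\Gamma_d(\nu/2-pa)}{\Gamma_d(\nu/2)}\Big\}^{1/p},
$$

where $\Gamma_d$ is the multivariate gamma function. Let $D_0=\lim_{p\downarrow0}D_p$. The *effective sample size* is

$$
N=\min(N_1,N_2),\qquad N_1=\frac{n^2M_1}{\min_{1\le p\le2}n^{2/p}M_p},\qquad N_2=\frac{n^2M_1}{(m/n)\min_{0<q\le2}n^{1/q}D_q}, \tag{4}
$$

with $N_2=\infty$ if $m=0$. The two denominators measure the fluctuations of the two sums in (3). Note that $1\le N_1\le n$.

The letters $c,C$ denote positive constants, and $\lesssim$, $\gtrsim$, $\asymp$ denote comparison up to such constants. They are absolute in Proposition 1, Theorem 6 and Lemmas 7 and 10. Elsewhere they may depend on fixed quantities such as $\varrho,\beta,\varepsilon$. The constant implied in an exponent $O(\varepsilon)$ is always absolute. "With high probability" means with probability tending to one.

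## 3. Main results

We first describe the size of $N$.

**Proposition 1.**

(a) $ne^{-Cu}\le N\le n$.

(b) If $\ell\le u/16$, then $N_1=1$.

(c) If $m\ge1$, then $\log N_2\le3\ell-\log m-\sqrt{\ell u}+C\sqrt u$.

(d) Suppose that $\nu/d\to\infty$ and $\ell/u\to x\in(0,\infty)$. Suppose also that either $m=0$, or $m\ge1$ and $(\log m)/\ell\to\theta$. Then $N=n^{g+o(1)}$, where $g=g_1(x)$ in the first case, $g=\min\{g_1(x),g_2(x)\}$ in the second, and

$$
g_1(x)=\begin{cases}0,&x\le\frac1{16},\\ 2\big(1-\frac1{4\sqrt x}\big)^2,&\frac1{16}\le x\le\frac14,\\ 1-\frac1{8x},&x\ge\frac14,\end{cases}
\qquad
g_2(x)=\begin{cases}3-\theta-\frac1{\sqrt x},&x\le1,\\ \frac52-\theta-\frac1{2x},&x\ge1.\end{cases}
$$

The main lower bound covers all pooled bandwidth selectors.

**Theorem 2 (Lower bound for every pooled bandwidth).** If $\delta\max(1,N)\le n^{-\beta}$ for a fixed $\beta>0$, then every pooled bandwidth satisfies

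$$\limsup_{n\to\infty}\mathsf P\{\mathrm{pv}(\hat b)\le\alpha\}\le\alpha .$$

When the sample sizes differ, $N$ can be much smaller than one, and the size of the alternative then ceases to matter. Let $\mathrm{pv}_{\det}$ be the permutation $p$-value of the second term of (3), which involves only the determinants of the observations.

**Theorem 3 (Blindness to orientation).** If $N\le n^{-\beta}$ for a fixed $\beta>0$, then, with no restriction on $\delta$,

$$\sup_{b>0}|\mathrm{pv}(b)-\mathrm{pv}_{\det}|\longrightarrow0\quad\text{in probability},$$

and $\mathrm{pv}_{\det}$ is asymptotically uniform. Hence the power tends to $\alpha$, even if the bandwidth is chosen after seeing the labels.

A large deterministic bandwidth gives the converse.

**Theorem 4 (Attainment).** If $b\ge d$ is deterministic and $N\min(1,\|H\|_{\mathrm{op}}^2)\to\infty$, then $\mathsf P\{\mathrm{pv}(b)\le\alpha\}\to1$. In particular, this holds if $N\min\{1,\delta/(\nu d)\}\to\infty$.

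**Corollary 5 (Thresholds).**

(a) If $\log n\le d^3/(16\nu)$ and $\delta\le n^{-\beta}$ for a fixed $\beta>0$, then the limiting power is at most $\alpha$ for every pooled bandwidth.

(b) If $m\ge1$, $(\log m)/\ell\to\theta$ and $\limsup\ell/u<(3-\theta)^{-2}$, then the conclusions of Theorem 3 hold.

(c) Assume the conditions of Proposition 1(d), that $\nu=o(d^3/\log d)$, and that $\delta=n^{-z+o(1)}$ with $z\ge0$. If $z>g$, the limiting power is at most $\alpha$ for every pooled bandwidth. If $z<g$, the power with $b=d$ tends to one.

We have $g>0$ exactly when $x>1/16$ if $m=0$, and exactly when $x>(3-\theta)^{-2}$ otherwise. Part (c) therefore shows that the constants in (a) and (b) cannot be increased. A bounded nonzero difference between the sample sizes gives the constant $1/9$, and $\varrho\ne1/2$ gives $1/4$.

**Remark 1.** These alternatives are easy for other tests. Suppose that the eigenvalues of $\Sigma_1$ and $\Sigma_2$ stay in a compact subset of $(0,\infty)$. The squared Frobenius distance between the population means is then of order $\nu\delta$, and each observation has total variance $O(\nu d^2)$. Under random relabeling, the squared distance between the sample means has expectation $O\{\nu(d^2+\delta)/n\}$. The permutation test based on this distance is thus consistent once $n\delta/d^2\to\infty$. In the setting of Corollary 5(c), this covers every $z<1$.

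One might try to avoid the obstruction by changing the kernel or the measure in (2). Call a real kernel $L(X,S)$ *equivariant* if $0<\int L(\mathrm{Id},S)^2\,\mathrm dS<\infty$ and

$$L(GXG^\top,GSG^\top)=|GG^\top|^{-a}L(X,S)\quad\text{for all invertible }G .$$

The Wishart kernel is an example. So is any square-integrable KDE kernel that depends only on the affine-invariant distance, once it is expressed as a Lebesgue density.

**Theorem 6 (Other kernels and weights).** There is an absolute constant $c>0$ with the following properties.

(a) If $n_1\ne n_2$ and $\log n\le c\,d^3/\nu$, then the conclusions of Theorem 3 hold with the supremum taken over the statistics (2) built from all equivariant kernels.

(b) Let $n_1=n_2$, $\log n\le c\,d^4/\nu^2$ and $\delta\le n^{-\beta}$ for a fixed $\beta>0$. Keep the Wishart kernel and replace $\mathrm dS$ in (2) by $|S|^\gamma\,\mathrm dS$, where $0\le\gamma\le a$ and $1/b>\gamma-1$, so that the integral is finite. Then the limiting power is at most $\alpha$ for every choice of $(b,\gamma)$ that is a symmetric function of the pooled sample.

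## 4. A rotation example

We embed the orientation alternative $\mathrm A_4$ of Ouimet (2026a) in dimension $d\to\infty$. Let $\nu=d^2$, so that $u=d$. Let $\Sigma_1=\mathrm{diag}(1/2,3/2,1,\dots,1)$, and obtain $\Sigma_2$ by rotating the first two coordinates through $\pi/4$. The $(1,1)$ entry of an observation, divided by $\nu$, tends to $1/2$ in the first population and to $1$ in the second. One observation therefore identifies its population with high probability.

Let $(\log n)/d\to x\in(0,\infty)$. Corollary 5 gives the following limits.

| Design | Power $\to\alpha$ for every bandwidth | Power $\to1$ for $b=d$ |
|---|---|---|
| $n_2=n_1$ | no claim | $x>1/16$ |
| $n_2=n_1+1$ | $x<1/9$ | $x>1/9$ |
| $n_2=2n_1$ | $x<1/4$ | $x>1/4$ |

With $n\approx e^{d/12}$, the balanced test has power tending to one. After a single observation is added, its power tends to $\alpha$ at every bandwidth.

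Now replace the angle by $n^{-z/2}$, where $0<z<1$, so that $\delta=n^{-z+o(1)}$. The test of Remark 1 remains consistent for every $x>0$. The balanced Wishart test has limiting power at most $\alpha$ whenever $z>g_1(x)$, and in particular whenever $x\le1/16$.

## 5. Conclusion and outlook

For the alternatives in (1), the behavior of the Wishart test is governed by $d^3/\nu$. In the regime of Corollary 5(c), no pooled bandwidth selector improves on the detection exponent of $b=d$. These findings are compatible with the fixed-dimension theory of Ouimet (2026a), since $N\asymp n$ when $d$ and $\nu$ are fixed.

Three questions remain open. Theorems 2 and 4 differ by a factor $n^\beta\nu d$, which matters when $n$ is polynomial in $d$. We have not determined the power of the balanced test below its threshold when $\delta$ is not polynomially small. Finally, Theorem 6(a) does not cover equal sample sizes, where the diagonal terms cancel and a different equivariant kernel might perform well.

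## Appendix A. Proofs

A common congruence of the observations leaves all the $p$-values unchanged and preserves the class of pooled bandwidths. We therefore take $\Sigma_1=\mathrm{Id}$ and $\Sigma_2=e^H$, with $H=\mathrm{diag}(h_1,\dots,h_d)$, $h_1\ge\dots\ge h_d$ and $\sum_j h_j=0$.

The determinant has the same law in both populations. Hence the variables

$$y_i=(m/n)\,|Z_i|^{-a}$$

are iid and independent of the labels. The second term of (3) is $\pm\sum_i y_iw_i$. We write $w$ for the true labeling and $w'$ for an independent uniform labeling.

Let $\mathcal Q(V,\tau)=\sup_x\mathsf P(x\le V\le x+\tau)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $V_j$ and $0<\lambda\le\tau$,

$$
\mathcal Q\Big(\sum_jV_j,\tau\Big)\le\frac{C\tau}{\lambda}\Big[\sum_j\{1-\mathcal Q(V_j,\lambda)\}\Big]^{-1/2}. \tag{5}
$$

### A.1. Proof of Proposition 1

Let $\psi$ be the digamma function. We have

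$$
\log M_1=-\sum_{i=0}^{d-1}\int_0^a\psi(\nu-i/2-s)\,\mathrm ds,\qquad \log D_0=-a\sum_{i=0}^{d-1}\Big\{\psi\Big(\frac{\nu-i}2\Big)+\log2\Big\}.
$$

Let $U_1,U_2$ be independent and uniform on $(0,1)$. Since $\psi(v)=\log v+O(1/v)$,

$$
\log\frac{D_0}{M_1}=ad\;\mathsf E\Big\{\log\Big(\nu-d\,\frac{U_1+U_2}2\Big)-\log(\nu-dU_1)\Big\}+O(d^2/\nu).
$$

The expectation is nonnegative by concavity, and it is $O(d^2/\nu^2)$ by Taylor's formula. Since $d^2/\nu\le\sqrt u$,

$$
-C\sqrt u\le\log(D_0/M_1)\le Cu\,(d/\nu+1/d). \tag{6}
$$

Taking $p=q=2$ in (4) and using (6) and (14) proves (a). The same two displays give, for $1\le p\le2$ and $0<q\le2$,

$$
\log\frac{n^2M_1}{n^{2/p}M_p}\le\Big(1-\frac1p\Big)\Big(2\ell-\frac{pu}8\Big),\qquad
\log\frac{n^{1/q}D_q}{M_1}\ge\frac\ell q+\frac{qu}4-C\sqrt u. \tag{7}
$$

This proves (b) and (c). Under the conditions of (d) we have $d\to\infty$, and both inequalities in (7) are equalities up to $o(u)$, uniformly in $p$ and $q$. The optimal values are $p=4\sqrt x$ restricted to $[1,2]$, and $q=\min(2,2\sqrt x)$. Substitution gives $g_1$ and $g_2$. ∎

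### A.2. Proof of Theorem 2

We compare the true labeling with a vector of independent labels. The resulting change in $F$ will be smaller than a scale on which $F$ cannot concentrate.

**Step 1: reduction.** If $n\delta\to0$, the joint law of the data approaches a null law in total variation, by Pinsker's inequality. The claim then follows from the validity of the permutation test. Passing to subsequences, we may assume that $n\delta$ is bounded away from zero. Then $N\lesssim n^{1-\beta}$, and Proposition 1(a) gives $u\ge c\beta\ell$ for large $n$.

Under $f_1$, the log-likelihood ratio $\log(f_1/f_2)$ is a sum of independent $\chi^2_\nu$ variables with coefficients $(e^{-h_j}-1)/2$. Under $f_2$, the coefficients are $(1-e^{h_j})/2$. In both cases the mean is $O(\delta)$, because $\sum_jh_j=0$. Bernstein's inequality gives, with high probability,

$$\max_i|\log(f_1/f_2)(Z_i)|\le\mu:=\ell^2\sqrt\delta .$$

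Moreover, $\mu\sqrt n\to\infty$ and $\mu^2\max(1,N)\le n^{-\beta/2}$ for large $n$. Lemmas 9 and 11 therefore apply. Fix $\varepsilon\in(0,1/20)$, to be chosen in terms of $\beta$, and work on the event of Lemma 9.

**Step 2: the scale of the quadratic term.** Put $t=1/(2\hat b)$ and $\kappa_{ij}=\kappa_t(Z_i,Z_j)$. Population moments of $\kappa_t$ are computed for a fixed parameter and then evaluated at this $t$. With $I$ as in (15), define

$$
p=\max\{p'\in(0,2]:I(p'a,p't)\le(2-2\varepsilon)\ell\},\qquad R=n^{2/p}\|\kappa_t\|_p,\qquad \tau^p=\tfrac14n^{-3\varepsilon}R^p .
$$

Apply Lemma 9(a) and (b) at $(pa,pt)$, where the normalized kernel is $n^2\kappa_t^p/R^p$. We obtain

$$
\sum_{i\ne j}(\kappa_{ij}/\tau)^p\le8n^{4\varepsilon},\qquad \sum_{(i,j)\in A_r\times B_r}\kappa_{ij}^2\ge\tau^2\quad(1\le r\le\lfloor\ell\rfloor). \tag{8}
$$

To check the second inequality when $p<2$, note that $e^{I}=n^{2-2\varepsilon}$, so each block has an entry of size at least $\tau$. When $p=2$, multiply the number of pairs in Lemma 9(b) by the lower bound on their size.

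Let $\mathcal H$ be the set of indices belonging to a pair with $\kappa_{ij}>\tau$. Let $K^\circ$ have entries $\kappa_{ij}\mathbf 1\{\kappa_{ij}\le\tau\}$ off the diagonal and zeros on it. By (8),

$$
\#\mathcal H\le8n^{4\varepsilon},\qquad\|K^\circ\|_F^2\le8n^{4\varepsilon}\tau^2. \tag{9}
$$

**Step 3: the total mass and the row sums.** If $m\ge1$, take $q,R',\tau'$ from Lemma 10. If $m=0$, put $\tau'=0$ and omit the linear term below. Set $\sigma=\max(\tau,\tau')$. We claim that

$$
\mathbf 1^\top K^\circ\mathbf 1\le n^{O(\varepsilon)}\max(1,N)\,\sigma,\qquad\|K^\circ\mathbf 1\|^2\le n^{O(\varepsilon)}\max(1,N)\,\sigma^2. \tag{10}
$$

If $p<1$, then (8) gives $\|K^\circ\mathbf 1\|\le\mathbf 1^\top K^\circ\mathbf 1\le8n^{4\varepsilon}\tau$, which proves (10).

Suppose that $p\ge1$, and put $W=n^2\|\kappa_t\|_1$. The independence of $\xi$ and $\eta$ gives $\|\kappa_t\|_1/\|\kappa_t\|_p\le M_1/M_p$. Hence $W\le N_1R$, and $R\le n^{O(\varepsilon)}\tau$.

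If $m\ge1$, we also have $W\le n^2M_1\le N_2R'$. Since $u/8\le I(a,t)\le2\ell$, Lemma 10(a) bounds $q$ below by an absolute constant, so $R'\le n^{O(\varepsilon)}\tau'$. In all cases, therefore, $W\le n^{O(\varepsilon)}N\sigma$. Lemma 9(a) and (c), applied at $(a,t)$, bound the two quantities in (10) by $2n^\varepsilon W$ and $2n^{2\varepsilon}R(W+R)$. This proves the claim.

**Step 4: replacing the labels.** Let $w^*$ be given by Lemma 11. By Lemma 10(a), $O_{\mathsf P}(n^{7\varepsilon})$ indices have $y_i>\tau'$. For small $\varepsilon$, Lemma 11(a) shows that, with high probability, $w=w^*$ on these indices and on $\mathcal H$. Only $K^\circ$ and the coefficients $y_i^\circ=y_i\mathbf 1\{y_i\le\tau'\}$ then contribute to $F(w)-F(w^*)$.

Bound the quadratic contribution by Lemma 11(b), (9) and (10). Bound the linear contribution by Lemma 11(c), Lemma 10(c) and the inequality $\mathsf E\sum_i(y_i^\circ)^2\le n^{7\varepsilon}\tau'^2$. This gives

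$$
F(w)-F(w^*)=O_{\mathsf P}\big\{n^{O(\varepsilon)}\big(n^{-\beta/8}+n^{-1/6}+e^{-u/8}\big)\sigma\big\}.
$$

Since $u\ge c\beta\ell$, we can fix $\varepsilon$ so small that

$$
F(w)-F(w^*)=o_{\mathsf P}(n^{-3\varepsilon}\sigma). \tag{11}
$$

The same estimate holds for $w'$ and its coupled vector $w'^*$.

**Step 5: anti-concentration.** We show that, conditionally on $Z$,

$$
\mathcal Q\{F(w^*),n^{-3\varepsilon}\sigma\}\longrightarrow0\quad\text{in probability}. \tag{12}
$$

If $n^{-3\varepsilon}\sigma\le\tau$, this follows from (8) and Lemma 12.

Otherwise, $\sigma=\tau'>n^{3\varepsilon}\tau$. By (9), the conditional second moment of $w^{*\top}K^\circ w^*$ is $o(\tau'^2)$. The rest of the quadratic term depends only on the coordinates in $\mathcal H$.

Take $y_*$ and $\omega$ from Lemma 10(b). Since $n\omega\ge n^{5\varepsilon}$, with high probability at least $n\omega/4$ indices outside $\mathcal H$ have $y_i\ge y_*$. Condition on the coordinates of $w^*$ in $\mathcal H$, and apply (5) to the linear term with $\lambda=y_*/2$. Its concentration function at scale $\tau'$ is $O\{(\tau'/y_*)(n\omega)^{-1/2}\}=o(1)$. This proves (12).

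**Step 6: conclusion.** Given $Z$, the variables $F(w^*)$ and $F(w'^*)$ are iid. Hence

$$\mathrm{pv}^*=\mathsf P\{F(w'^*)\ge F(w^*)\mid Z,w,w^*\}$$

satisfies $\mathsf P(\mathrm{pv}^*\le v)\le v$ for all $v\in[0,1]$. By (11) and (12), the events $\{F(w')\ge F(w)\}$ and $\{F(w'^*)\ge F(w^*)\}$ coincide with high probability. Thus $\mathsf E|\mathrm{pv}(\hat b)-\mathrm{pv}^*|\to0$, and the theorem follows. ∎

### A.3. Proof of Theorem 3

Since $N_1\ge1$, we have $N=N_2$ and $m\ge1$. Proposition 1(a) gives $u\ge c\ell$. Apply Lemma 10 with $\varepsilon$ so small that $u\ge2\varepsilon\ell$.

The vector $w-w'$ is independent of the $y_i$. Its entries lie in $\{0,1,-1\}$. The values $1$ and $-1$ occur equally often, and with high probability each occurs at least $cn$ times. Pairing them writes $\sum_iy_i(w_i-w_i')$ as a sum of independent copies of the symmetric variable $y_1-y_2$.

By Lemma 10(b), $\mathsf P(y_1-y_2\ge y_*/2)\ge\omega/2$. Symmetry then gives $1-\mathcal Q(y_1-y_2,y_*/2)\ge\omega/2$. By (5) and Lemma 10(b),

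$$
\mathsf P\Big\{\Big|\sum_iy_i(w_i-w_i')\Big|\le\tau'\Big\}\longrightarrow0 .
$$

For every bandwidth and labeling, the quadratic term of (3) is at most $\sum_{i\ne j}\kappa_0(Z_i,Z_j)$ in absolute value. By Lemma 8, this sum has expectation at most $n^2M_1$. The uniform convergence of the $p$-values therefore follows if $\tau'/(n^2M_1)\to\infty$.

If $\ell\ge u/100$, then $q$ is bounded below. Hence, for small $\varepsilon$,

$$\tau'\ge n^{-O(\varepsilon)}R'\ge n^{-O(\varepsilon)}n^2M_1/N_2\ge n^{\beta/2}\,n^2M_1 .$$

If $\ell<u/100$, then (7) gives

$$
\log\frac{\tau'}{n^2M_1}\ge\frac{(1-7\varepsilon)\ell}q+\frac{qu}4-3\ell-C\sqrt u\ge\tfrac12\sqrt{\ell u}-C\sqrt u\longrightarrow\infty .
$$

Finally, the $y_i$ are iid, continuous and independent of $w$. Thus $\mathrm{pv}_{\det}$ is uniform on the positive multiples of $\binom n{n_1}^{-1}$ in $(0,1]$. ∎

### A.4. Proof of Theorem 4

Write $\kappa_t(X,Y)=\langle\phi(X),\phi(Y)\rangle$, where $\phi(X)\in L^2(\mathcal S_{++}^d)$ is the rescaled Wishart kernel. Let $\phi_k$ be its mean in population $k$, and put $\Delta=\|\phi_1-\phi_2\|$. Since $t\le1/(2d)$, Lemma 7 and Jensen's inequality give

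$$\|\phi_1\|^2=\|\phi_2\|^2=M_1\,\mathsf Ee^{t\eta}\asymp M_1 .$$

**Step 1: the signal.** Draw $S$ from the density $\phi_k^2/\|\phi_k\|^2$, and then draw $V\sim\mathcal N_d(0,S)$. For $k=1$, the law of $S$ is orthogonally invariant, so $V_1/V_d$ is standard Cauchy. For $k=2$, the law of $S$ is the image of the first law under $S\mapsto e^{H/2}Se^{H/2}$. Then $V_1/V_d$ is Cauchy with scale $e^{(h_1-h_d)/2}$, and $h_1-h_d\ge\|H\|_{\mathrm{op}}$.

The two probabilities of $\{|V_1|>|V_d|\}$ thus differ by at least $c\min(1,\|H\|_{\mathrm{op}})$. The total variation distance between two densities is at most the $L^2$ distance between their square roots, and $\phi_k\ge0$. Hence

$$\Delta^2\gtrsim M_1\min(1,\|H\|_{\mathrm{op}}^2).$$

Let $p$ and $q$ attain the minima in (4), and let $R_1$ and $R_2$ be the denominators of $N_1$ and $N_2$. The hypothesis now gives $R_1+R_2=o(n^2\Delta^2)$.

**Step 2: the fluctuations.** Condition on the population $k(i)$ of each observation, and fix any labeling $v$. Put $\lambda=\sum_{k(i)=1}v_i$ and $e_i=\phi(Z_i)-\phi_{k(i)}$. The quadratic term of $F(v)$ equals

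$$
\lambda^2\Delta^2+2\lambda\sum_iv_i\langle e_i,\phi_1-\phi_2\rangle+\sum_{i\ne j}v_iv_j\langle e_i,e_j\rangle-\sum_iv_i^2\big\{\|\phi_{k(i)}\|^2+2\langle e_i,\phi_{k(i)}\rangle\big\}.
$$

The last sum is $O_{\mathsf P}(nM_1)=O_{\mathsf P}(R_1)$. Since $\kappa_t\le\kappa_0$, Lemma 8 applied to $\kappa_t$ and to $\kappa_0^p$ gives

$$\|\langle e_i,\phi_1-\phi_2\rangle\|_p\le2\Delta M_p^{1/2},\qquad\|\langle e_i,e_j\rangle\|_p\le4M_p\quad(i\ne j).$$

For martingale differences $V_j$ and $1\le p\le2$, one has $\mathsf E|\sum V_j|^p\le2\sum\mathsf E|V_j|^p$ (von Bahr and Esseen, 1965). Apply this inequality once to the single sum and twice to the double sum. The corresponding terms are $O_{\mathsf P}(|\lambda|\Delta R_1^{1/2})$ and $O_{\mathsf P}(R_1)$.

The linear term of $F(v)$ is $O_{\mathsf P}(R_2)$. For $q\le1$, this follows from the subadditivity of $x\mapsto x^q$. For $q>1$, center the $y_i$ using $\sum_iv_i=0$ and apply the same moment inequality. Uniformly in $v$, therefore,

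$$F(v)=\lambda^2\Delta^2+O_{\mathsf P}\big(|\lambda|\Delta R_1^{1/2}+R_1+R_2\big).$$

For the true labeling, $\lambda=n_1n_2/n$. For a uniform labeling, $\lambda=O_{\mathsf P}(\sqrt n)$. Hence $\mathsf E\,\mathrm{pv}(b)=\mathsf P\{F(w')\ge F(w)\}\to0$. ∎

### A.5. Proof of Corollary 5

Part (a) follows from Proposition 1(b) and Theorem 2. Part (b) follows from Proposition 1(c) and Theorem 3. In (c), we have $\nu d=n^{o(1)}$ and $N=n^{g+o(1)}$. Use Theorem 4 if $z<g$, Theorem 2 if $z>g\ge0$, and Theorem 3 if $g<0$. ∎

### A.6. Proof of Theorem 6

(a) The formula $\{U(G)h\}(S)=|GG^\top|^{-a/2}h(G^{-1}SG^{-\top})$ defines a unitary representation on $L^2(\mathcal S_{++}^d)$. Normalize $h=L(\mathrm{Id},\cdot)$ to have norm one. Then $h$ is fixed by orthogonal matrices, and $L(X,\cdot)=|X|^{-a/2}U(X^{1/2})h$. In particular, the second term of (3) is the same for all equivariant kernels.

Let $\Xi$ be the Harish-Chandra function of $\mathrm{SL}_d(\mathbb R)$, extended so that it is invariant under positive scalars. The value $\Xi(X^{1/2})$ is the average, over orthogonal $O$, of

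$$\prod_{i=1}^d\Big\{\frac{\Delta_i(OXO^\top)}{\Delta_{i-1}(OXO^\top)}\Big\}^{\rho_i},\qquad\rho_i=\frac{2i-d-1}4,$$

where $\Delta_i$ is the leading principal minor of order $i$. This function satisfies $\Xi(G^{-1})=\Xi(G)\le1$ and $\int_{\mathrm{SO}(d)}\Xi(G_1OG_2)\,\mathrm dO=\Xi(G_1)\Xi(G_2)$; see Faraut and Korányi (1994, Chapter XIV).

In a representation weakly contained in the regular representation, matrix coefficients of $\mathrm{SO}(d)$-fixed unit vectors are bounded in modulus by $\Xi$ (Cowling et al., 1988, Theorem 2). This applies to $U$ restricted to $\mathrm{SL}_d(\mathbb R)$, because $\mathcal S_{++}^d\cong(0,\infty)\times\mathrm{SL}_d(\mathbb R)/\mathrm{SO}(d)$. Scalars act unitarily and preserve the fixed vectors. For every equivariant kernel and every labeling, the quadratic term is therefore bounded in absolute value by

$$B=\max_i|Z_i|^{-a}\sum_{i\ne j}\Xi\big(Z_i^{-1/2}Z_j^{1/2}\big).$$

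Put $v=\nu/2-(d-1)/4$. Bartlett's decomposition, the identity $\sum_i\rho_i=0$ and the bound $\psi'\ge2/\nu$ on $(0,\nu/2]$ give

$$
\mathsf E\,\Xi(X^{1/2})=\prod_{i=1}^d\frac{\Gamma(v)}{\Gamma(v-\rho_i)}\le\exp\Big(-\frac1\nu\sum_i\rho_i^2\Big)=\exp\Big\{-\frac{d(d^2-1)}{48\nu}\Big\}.
$$

By the product formula for $\Xi$, each summand in $B$ has expectation at most the square of this number. It is thus at most $e^{-u/32}$, whichever populations the two observations come from.

Taking $q=\sqrt{\ell/u}$ and using (14), we have $\max_i|Z_i|^{-a}=O_{\mathsf P}(n^{1/q}D_q)=O_{\mathsf P}(D_0e^{C\sqrt{\ell u}})$. The scale in Lemma 10 satisfies $\tau'\ge D_0/n$. Thus $B=o_{\mathsf P}(\tau')$ if $\ell\le cu$ and $c$ is small. The argument of Section A.3 now applies with $B$ as the bound on the quadratic term.

(b) Substituting $S\mapsto S^{-1}$ in the weighted overlap integral gives a multivariate gamma integral. The resulting kernel is proportional to $e^{s\xi+t\eta}$, where $s=a-\gamma\in[0,a]$ and $s+2t>(d-1)/2$.

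Either $s\ge(d-1)/4$ or $t\ge(d-1)/8$. In both cases, (13) and (15) give $I(s,t)\gtrsim d^4/\nu^2$. For small $c$, it follows that $I(s,t)>2\ell$ for all admissible $(b,\gamma)$. We also have $\ell\le u/16$, so $N=1$. Repeat Section A.2 with $(s,t)$ in place of $(a,t)$. Only the case $m=0$, $p<1$ occurs, and in that case the argument does not use the value of $s$. ∎

## Appendix B. Technical lemmas

The first lemma controls the moments of the kernel. Let $\Lambda_\xi$, $\Lambda_\eta$ and $\Lambda_0$ be the cumulant generating functions of $\xi$, $\eta$ and $-\log|X|$.

**Lemma 7.** The variables $\xi$ and $\eta$ are independent, $\mathsf E\eta\ge-Cd^2/\nu$, and

$$
\Lambda_\xi''(s)\asymp\Lambda_0''(s)\asymp\frac d\nu\quad(|s|\le5a/2),\qquad\Lambda_\eta''(t)\asymp\frac{d^2}{(\nu+t)^2}\quad(t\ge-\nu/4). \tag{13}
$$

For $0<p\le2$,

$$
u/8\le\partial_p\log M_p\le Cu,\qquad u/4\le\partial_p\log D_p\le Cu. \tag{14}
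$$

If $d\to\infty$ and $\nu/d\to\infty$, the two derivatives are asymptotic to $u/8$ and $u/4$, uniformly in $p$.

*Proof.* Absorb $|X|^t|Y|^t$ into the two Wishart densities. Their sum is then Wishart with $2\nu+4t$ degrees of freedom, so

$$
\mathsf Ee^{s\xi+t\eta}=\frac{\Gamma_d(\nu-s)}{\Gamma_d(\nu)}\cdot\frac{4^{dt}\,\Gamma_d(\nu/2+t)^2\,\Gamma_d(\nu)}{\Gamma_d(\nu/2)^2\,\Gamma_d(\nu+2t)}.
$$

This proves independence. Differentiating at $t=0$ and using $\psi(v)=\log v+O(1/v)$ gives the bound on $\mathsf E\eta$.

With sums over $0\le i<d$, we have $\Lambda_\xi''(s)=\sum\psi'(\nu-s-i/2)$ and $\Lambda_0''(s)=\sum\psi'(\nu/2-s-i/2)$. By (1), all these arguments are of order $\nu$. With $v=\nu/2+t$, the duplication formula gives

$$\Lambda_\eta''(t)=\sum\{2\psi'(v-i/2)-\psi'(v-i/4)-\psi'(v-i/4+1/2)\}\asymp\sum\frac{i+1}{v^2}.$$

Here we used $-\psi''(x)\asymp x^{-2}$ for $x\ge1$. Together with $\psi'(x)\asymp1/x$, this proves (13).

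Finally, $\partial_p\log M_p=p^{-2}\int_0^{pa}x\Lambda_\xi''(x)\,\mathrm dx$, and the same formula holds for $D_p$ with $\Lambda_0$. For $0\le s\le2a$, we have $\Lambda_\xi''(s)\ge d/\nu$ and $\Lambda_0''(s)\ge2d/\nu$. Both are asymptotic equalities when $\nu/d\to\infty$. ∎

The next lemma uses positive definiteness to bound the influence of one observation. The admissible exponents are classical; see Sra (2016).

**Lemma 8.** Let $k$ be a positive multiple of $e^{s\xi+t\eta}$, with $0\le s\le2a$ and $t\ge0$. Suppose that $s+2t>(d-1)/2$ or that $2(s+2t)$ is a positive integer. Then $k(X,Y)=\langle\phi(X),\phi(Y)\rangle$ for a map $\phi$ into a Hilbert space. For every vector $h$ and every $p\ge1$,

$$\|\langle\phi(X),h\rangle\|_p^2\le\|h\|^2\,\|k\|_p .$$

The same bound holds when $X$ is drawn from $f_2$. In particular, $k_1(X)=\mathsf E\{k(X,Y)\mid X\}$ satisfies $\|k_1\|_p^2\le\|k\|_1\|k\|_p$. The mean of $k$ at two independent observations from any of the populations is at most $\|k\|_1$.

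*Proof.* The function $|X+Y|^{-(s+2t)}$ is an $L^2$ inner product, by the multivariate gamma integral in the first case and by a Gaussian integral in the second. Multiplying by $|X|^t|Y|^t$ preserves this property.

Let $p^*$ be the exponent conjugate to $p$. For a bounded function $\chi$, the Cauchy–Schwarz and Hölder inequalities give

$$
[\mathsf E\{\chi(X)\langle\phi(X),h\rangle\}]^2\le\|h\|^2\,\mathsf E\{\chi(X)\chi(Y)k(X,Y)\}\le\|h\|^2\|\chi(X)\|_{p^*}^2\|k\|_p .
$$

Duality proves the first bound, and $h=\mathsf E\phi(X)$ gives the bound on $k_1$. The kernel is invariant under congruences of determinant one, so it has the same moments in both populations. The remaining claims follow from this and the Cauchy–Schwarz inequality. ∎

Put $k_{s,t}=e^{s\xi+t\eta}/\mathsf Ee^{s\xi+t\eta}$ and

$$
I(s,t)=\mathsf E(k_{s,t}\log k_{s,t})=\int_0^sx\Lambda_\xi''(x)\,\mathrm dx+\int_0^tx\Lambda_\eta''(x)\,\mathrm dx. \tag{15}
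$$

The third lemma describes the off-diagonal entries simultaneously for all relevant parameters.

**Lemma 9.** Fix $\varepsilon\in(0,1/20)$. Assume that $\ell=O(u)$ and that $\max_i|\log(f_1/f_2)(Z_i)|\le1$ with high probability. Let $\mathcal B$ be the set of $(s,t)\in[0,2a]\times[0,\infty)$ with $I(s,t)\le(2-2\varepsilon)\ell$.

With high probability, there are disjoint index sets $A_r,B_r$, $1\le r\le\lfloor\ell\rfloor$, such that the following hold for all $(s,t)\in\mathcal B$. Here $I=I(s,t)$ and $k_{ij}=k_{s,t}(Z_i,Z_j)$.

(a) $\sum_{i\ne j}k_{ij}\le2n^{2+\varepsilon}$.

(b) Each $A_r\times B_r$ contains at least $n^{2-2\varepsilon}e^{-I}/2$ pairs with $k_{ij}\ge n^{-\varepsilon}e^I/2$.

(c) If $s+2t>(d-1)/2$, $1\le p\le2$ and $(ps,pt)\in\mathcal B$, then, with $V=n^{2/p}\|k_{s,t}\|_p$,

$$\sum_i\Big(\sum_{j\ne i}k_{ij}\Big)^2\le2n^{2\varepsilon}V(n^2+V).$$

*Proof.* Condition on the labels. Choose the sets $A_r,B_r$ inside the first sample, each of size $n'=\lceil n/\ell^2\rceil$.

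Since $\ell\lesssim u\le d^2$, (13) and (15) imply that $t\lesssim\nu$ on $\mathcal B$. They then imply

$$
s\sqrt{d/\nu}+td/\nu\lesssim\sqrt\ell\quad\text{on }\mathcal B. \tag{16}
$$

Let $\mathcal E$ be the event that all the log-likelihood ratios are at most one in absolute value. We first fix the parameters and prove (a)–(c) without the factors $2$ and $1/2$, with failure probability $O(n^{-\varepsilon/3})$ on $\mathcal E$.

*Parts (a) and (c).* Set the kernel to zero whenever the log-likelihood ratio of one of its arguments exceeds one in absolute value. This changes nothing on $\mathcal E$. Each integration against $f_2$ is then bounded by $e$ times the integration against $f_1$. Part (a) follows from Markov's inequality.

For independent nonnegative $V_j$ and $1\le p\le2$,

$$\mathsf E\Big(\sum_jV_j\Big)^p\le\sum_j\mathsf E\Big[V_j\Big\{V_j^{p-1}+\Big(\sum_{i\ne j}V_i\Big)^{p-1}\Big\}\Big]\le\sum_j\mathsf EV_j^p+\Big(\sum_j\mathsf EV_j\Big)^p.$$

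Apply this conditionally on $Z_i$, and use Lemma 8 with $k=k_{s,t}$. We obtain

$$\mathsf E\sum_i\Big(\sum_{j\ne i}k_{ij}\Big)^p\lesssim V^p+n^{1+p}\|k_1\|_p^p\le V^p+(n^2V)^{p/2}.$$

Markov's inequality gives (c), since the Euclidean norm of a vector is at most its $p$-norm.

*Part (b).* Choose $t'\in(t,t+1/4]$ such that $2(s+2t')$ is an integer. Put $k'=k_{s,t'}$, and let $\mathsf Q$ be the law of $(X,Y)$ tilted by $k'$.

By (13) and (16), the variables $\log k_{s,t}$ and $\log k'$ have variance $O(\ell)$ under $\mathsf Q$. The first has mean at least $I$, since $\Lambda_\eta'$ is increasing. The second has mean $I(s,t')=I+O(\sqrt\ell)$. For $0<\lambda\le1/4$, Lemma 8 and Taylor's formula give

$$
\mathsf E_{\mathsf Q}\,k_1'(X)^\lambda=\mathsf E\,k_1'(X)^{1+\lambda}\le\{\mathsf E(k')^{1+\lambda}\}^{1/2}\le\exp\{\lambda I(s,t')/2+C\lambda^2\ell\}.
$$

Put $W=n^\varepsilon e^I\le n^{2-\varepsilon}$, and define

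$$\mathcal G=\big\{k_{s,t}\ge n^{-\varepsilon}e^I,\quad k'\le W,\quad k_1'(X)\le\sqrt W,\quad k_1'(Y)\le\sqrt W\big\}.$$

Chebyshev's inequality, and Markov's inequality with a small fixed $\lambda$, show that $\mathsf Q(\mathcal G)\to1$ uniformly on $\mathcal B$.

The average of $k'\mathbf 1_{\mathcal G}$ over $A_r\times B_r$ has mean $\mathsf Q(\mathcal G)$. Each summand is at most $W$, and its conditional mean given either argument is at most $\sqrt W$. The variance of the average is therefore at most

$$W/n'^2+2\sqrt W/n'\lesssim\ell^4n^{-\varepsilon/2}.$$

With probability $1-O(n^{-\varepsilon/3})$, the average is at least $1/2$ in every block. Each block then contains at least $n'^2/(2W)\ge n^{2-2\varepsilon}e^{-I}$ pairs in $\mathcal G$.

*Uniformity.* Put $\bar\xi=\sqrt{\nu/d}\,(\xi-\mathsf E\xi)$ and $\bar\eta=(\nu/d)(\eta-\mathsf E\eta)$. Since $u\to\infty$, (13) gives $\mathsf Ee^{\pm\bar\xi}+\mathsf Ee^{\pm\bar\eta}\le C$. With high probability, therefore, $|\bar\xi|\le3\ell$ and $|\bar\eta|\le3\ell$ at all pairs of distinct observations.

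Use the coordinates $(s\sqrt{d/\nu},\,td/\nu,\,p)$. By (13) and (16), a displacement of size $\ell^{-2}$ changes each of $k_{ij}$, $e^I$ and $V$ by a factor $1+o(1)$. By (16), each of the parameter sets in (a)–(c) has an $\ell^{-2}$-net of size $\ell^{O(1)}$. A union bound over these nets completes the proof. ∎

The diagonal coefficients are independent and do not involve the bandwidth, so they are simpler to describe.

**Lemma 10.** Fix $\varepsilon\in(0,1/20)$ and let $m\ge1$. Put $y=(m/n)|X|^{-a}$ and $I_0(p)=\int_0^{pa}x\Lambda_0''(x)\,\mathrm dx$. Define

$$q=\max\{p\in(0,2]:I_0(p)\le(1-6\varepsilon)\ell\},\qquad R'=n^{1/q}\|y\|_q,\qquad\tau'=n^{-7\varepsilon/q}R'.$$

For large $n$, the following hold.

(a) $n\,\mathsf E(y/\tau')^q=n^{7\varepsilon}$ and $q\ge c\min(1,\sqrt{\ell/u})$.

(b) There is $y_*\le\tau'$ such that $\omega=\mathsf P(y\ge y_*)$ satisfies $n\omega\,(y_*/\tau')^2\ge n^{5\varepsilon}$. If $u\ge2\varepsilon\ell$, then also $\mathsf P(y\ge y_*/2)\le4n^{-\varepsilon}$.

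(c) $\sqrt n\;\mathsf E(y\mathbf 1\{y\le\tau'\})\le n^{5\varepsilon}(n^{-1/6}+e^{-u/8})\,\tau'$.

*Proof.* By (14), $p^2u/4\le I_0(p)\le Cp^2u$. This and the definitions give (a).

Write $I_0=I_0(q)$, and define $y_*$ by $y_*^q=n^{-\varepsilon}e^{I_0}\,\mathsf Ey^q$. Under the law tilted by $y^q/\mathsf Ey^q$, the logarithm of this ratio has mean $I_0$ and variance $O(\ell)$. It is thus within $\varepsilon\ell/2$ of $I_0$ with probability at least $1/2$. Changing the measure back gives $\omega\ge n^{-\varepsilon}e^{-I_0}$.

We have $(y_*/\tau')^q=n^{6\varepsilon-1}e^{I_0}\le1$, with equality if $q<2$. Hence $(y_*/\tau')^2=n^{6\varepsilon-1}e^{I_0}$ in all cases, which proves the first part of (b). Markov's inequality gives $\mathsf P(y\ge y_*/2)\le4n^\varepsilon e^{-I_0}$. The second part follows because $I_0\ge\min\{(1-6\varepsilon)\ell,u\}$.

If $q\le3/2$, then (a) gives $\|y\mathbf 1\{y\le\tau'\}\|_{3/2}\le n^{2(7\varepsilon-1)/3}\tau'$. If $q>3/2$, then (14) gives $\sqrt n\,\mathsf Ey\le R'D_1/D_q\le n^{5\varepsilon}e^{-u/8}\tau'$. This proves (c). ∎

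The next lemma replaces the true labels by independent ones.

**Lemma 11.** Let $\mu\to0$ with $\mu\sqrt n\to\infty$. Assume that $\max_i|\log(f_1/f_2)(Z_i)|\le\mu$ with high probability. There is a vector $w^*$, independent of $Z$, whose coordinates are iid centered $\mathrm{Bernoulli}(n_1/n)$ variables, with the following properties.

(a) If an index set $\mathcal H$ is a function of $Z$ and $\mu\,\#\mathcal H\to0$ in probability, then $w=w^*$ on $\mathcal H$ with high probability.

(b) If $K$ is a function of $Z$ and is symmetric, with nonnegative entries and zero diagonal, then

$$w^\top Kw-w^{*\top}Kw^*=O_{\mathsf P}\big(\mu^2\,\mathbf 1^\top K\mathbf 1+\mu\|K\mathbf 1\|+\sqrt\mu\,\|K\|_F\big).$$

(c) If $x_i\ge0$ is a deterministic function of $|Z_i|$, then

$$\sum_ix_i(w_i-w_i^*)=O_{\mathsf P}\Big\{\Big(\mu\sum_ix_i^2\Big)^{1/2}+n^{-1/2}\sum_ix_i\Big\}.$$

The same holds for a pair $(w',w'^*)$ that is independent of $(Z,w,w^*)$, where $w'$ is a uniform labeling.

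*Proof.* Let $f_0=\min(f_1,f_2)$, and let $k(i)$ be the population of $Z_i$. Given $(Z,w)$, put each $i$ in a set $J$ independently, with probability

$$1-f_0(Z_i)/f_{k(i)}(Z_i)\le|\log(f_1/f_2)(Z_i)|.$$

The joint density of $(w,J,Z)$ is proportional to

$$\prod_{i\notin J}f_0(Z_i)\prod_{i\in J}(f_{k(i)}-f_0)(Z_i).$$

This has two consequences. First, given $(Z,J,w_J)$, the labels outside $J$ are uniformly arranged. Second, $w$ is independent of $(J,|Z_1|,\dots,|Z_n|)$, because $f_1-f_0$ and $f_2-f_0$ induce the same measure on the determinant.

Draw the coordinates of $w^*$ in $J$ independently. Next, draw a $\mathrm{Binomial}(n-\#J,n_1/n)$ variable. Outside $J$, switch the labels on a uniformly chosen set $J'$ of minimal size, so that the number of first-sample labels equals this variable. Given $(Z,J,w_J)$, the resulting vector $w^*$ has iid coordinates. It is therefore independent of $Z$.

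The vector $v=w-w^*$ is supported on $\mathcal D=J\cup J'$, and $\#J'=|\sum_{i\notin J}v_i|=O_{\mathsf P}(\sqrt n)$. Let $\mathcal E$ be the event that the likelihood-ratio bound holds, that $\#J\le2\mu n$, and that $\#J'\le\mu n$. It has probability tending to one. On $\mathcal E$, the set $J'$ is drawn from a class of at least $cn$ indices. Hence, for $i\ne j$,

$$
\mathsf P(i\in\mathcal D,\ \mathcal E\mid Z)\lesssim\mu,\qquad\mathsf P(i,j\in\mathcal D,\ \mathcal E\mid Z)\lesssim\mu^2. \tag{17}
$$

This proves (a). For (b), write

$$w^\top Kw-w^{*\top}Kw^*=\sum_{i,j\in\mathcal D}K_{ij}(w_iw_j-w_i^*w_j^*)+2\sum_{j\notin\mathcal D}(Kv)_jw_j .$$

By (17), the first sum is $O_{\mathsf P}(\mu^2\mathbf 1^\top K\mathbf 1)$. Given $(Z,J,J',w_{\mathcal D},w^*_{\mathcal D})$, the labels outside $\mathcal D$ are uniformly arranged, and their average is $O(\mu)$ on $\mathcal E$. The conditional mean of the second sum is therefore at most $C\mu\sum_j|(Kv)_j|$ in absolute value. This is $O_{\mathsf P}(\mu^2\mathbf 1^\top K\mathbf 1)$ by (17). Its conditional variance is at most

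$$\sum_j\Big(\sum_{i\in\mathcal D}K_{ij}\Big)^2=O_{\mathsf P}\big(\mu\|K\|_F^2+\mu^2\|K\mathbf 1\|^2\big).$$

This proves (b).

For (c), condition on $J$ and the determinants. The sums $\sum_{i\in J}x_iw_i$ and $\sum_{i\in J}x_iw_i^*$ are then centered. Each has variance at most $\sum_{i\in J}x_i^2=O_{\mathsf P}(\mu\sum_ix_i^2)$. Since $J'$ is uniformly chosen and has size $O_{\mathsf P}(\sqrt n)$, we also have $\sum_{i\in J'}x_i=O_{\mathsf P}(n^{-1/2}\sum_ix_i)$. This proves (c).

For $(w',w'^*)$, use the same construction with $J=\varnothing$. ∎

The last lemma rests on the following Littlewood–Offord theorem (Meka et al., 2016, Theorem 1.6, which improves a bound of Razborov and Viola). Suppose that a multilinear quadratic polynomial in independent fair signs has $r$ quadratic monomials in disjoint variables, each with coefficient at least one in absolute value. Then its concentration function at scale one is bounded by a function of $r$ that tends to zero as $r\to\infty$.

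**Lemma 12.** Let $w^*$ be as in Lemma 11. Let $P(w^*)$ be the sum of $\sum_{i\ne j}K_{ij}w_i^*w_j^*$ and a linear form, with deterministic coefficients and $K$ symmetric. Suppose that there are disjoint sets $A_1,B_1,\dots,A_L,B_L$ such that $\sum_{A_r\times B_r}K_{ij}^2\ge\tau^2>0$ for each $r$. Then $\mathcal Q\{P(w^*),\tau\}\to0$ as $L\to\infty$, uniformly in the coefficients.

*Proof.* A Bernoulli variable with parameter bounded away from zero and one is a mixture of a fair coin and a constant. We can therefore write $w_i^*=\bar w_i+\chi_i/2$, where the pairs $(\bar w_i,\chi_i)$ are independent. Given $\bar w_i$, the variable $\chi_i\in\{0,\pm1\}$ is symmetric, and $\mathsf P(\chi_i\ne0)\ge c$.

Multiply the $\chi_i$ in each of the $2L$ sets by a common fair sign, independently between sets. This does not change the law of $w^*$. Given $(\bar w,\chi)$, the polynomial is multilinear of degree at most two in the new signs. The product of the signs of $A_r$ and $B_r$ has coefficient

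$$\tfrac12\sum_{(i,j)\in A_r\times B_r}K_{ij}\chi_i\chi_j .$$

These $L$ coefficients are independent. Each has second moment at least $c\tau^2$, and fourth moment at most a constant times the square of its second moment. By the Paley–Zygmund inequality, with probability tending to one at least $cL$ of them exceed $c\tau$ in absolute value. The quoted theorem completes the proof. ∎
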